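# An Explicit Kashin Splitting with Polylogarithmic Distortion: Go Over and Under

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kashin's theorem splits $\mathbb R^n$ into two orthogonal subspaces, on each of which the normalized $\ell_1$- and $\ell_2$-norms are equivalent. Its proof is probabilistic, and the deterministic constructions in the literature that come close to it control only one of the two subspaces. We construct, in deterministic polynomial time, a splitting with distortion $(\log n)^{O(1)}$ on both sides, provided both dimensions are at least $n/(\log n)^{O(1)}$. Either subspace can then serve the over-determined or the under-determined $\ell_1$ problem, with exact and stable recovery up to sparsity $n/(\log n)^{O(1)}$. For equal dimensions, the splitting can be given by $[U\ I]$ with $U$ orthogonal. The exponents are large, and we do not reach constant distortion.

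## 1 Introduction

Let $A\in\mathbb R^{p\times n}$ and $B\in\mathbb R^{q\times n}$ have full rank, with $p+q=n$ and $AB^T=0$. Given $b=A^T\hat x+h$ and $c=Bh$ for a sparse $h$, one tries to recover $\hat x$ and $h$ by solving

$$(O1):\ \min_x\|A^Tx-b\|_1,\qquad\qquad (U1):\ \min_y\{\|y\|_1: By=c\}.$$

A subspace of $\mathbb R^n$ has *distortion* at most $\beta$ if all its vectors satisfy

$$\|v\|_2\le \beta n^{-1/2}\|v\|_1. \tag{1}$$

Zhang [22] observed that if $\mathrm{range}(A^T)$ satisfies (1), then $\hat x$ and $h$ are the unique solutions whenever $h$ has fewer than $n/(4\beta^2)$ nonzeros. He obtained (1) from the theorem of Garnaev and Gluskin [5]. For $n=2p$ he took $A=[U\ I]$, where $U$ is an orthogonal matrix satisfying Kashin's inequality [13]

$$\|x\|_2\le O(p^{-1/2})\,(\|x\|_1+\|Ux\|_1),\qquad x\in\mathbb R^p. \tag{2}$$

As he pointed out, these arguments do not exhibit a suitable subspace.

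Inequality (2) gives (1) for both $\mathrm{range}(A^T)$ and its orthogonal complement, so the same matrix works on the over-determined and the under-determined side. We give a deterministic construction that keeps this symmetry and loses only a power of the logarithm.

### 1.1 Notations

Logarithms are to base 2. For a matrix, $\|\cdot\|$ is the spectral norm. The *density* of a subset of a finite set is its relative size. An object is *explicit* if a deterministic algorithm computes it in time polynomial in $n$. Following [22], a subspace is *strictly $k$-balanced* if $\|v_S\|_1<\frac12\|v\|_1$ for all its nonzero vectors $v$ and all index sets $S$ with $|S|\le k$.

## 2 A Two-Sided Recoverability Result

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $p,q\ge1$, $n=p+q$ and*

$$\beta=\left(\frac{n\log n}{\min(p,q)}\right)^{C}.$$

*There are explicit rational matrices $A\in\mathbb R^{p\times n}$ and $B\in\mathbb R^{q\times n}$ of full rank, with $AB^T=0$, such that $\mathrm{range}(A^T)$ and $\mathrm{range}(B^T)$ both have distortion at most $\beta$. Hence $\hat x$ and $h$ uniquely solve $(O1)$ and $(U1)$ whenever $h$ has fewer than $n/(4\beta^2)$ nonzeros, and the same holds with $A$ and $B$ interchanged.*

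*If $p=q$, one can take $A=[U\ I]$ and $B=[I\ \ {-U^T}]$ with $U$ orthogonal.*

Finding explicit subspaces of small distortion is a well-known problem; see [18] and the accounts in [6, 8]. For a single subspace of proportional dimension, the best published bound we know is $(\log n)^{O(\log\log\log n)}$, due to Guruswami, Lee and Razborov [6]. Indyk [10] obtains distortion $1+o(1)$ in dimension $n^{1-o(1)}$. Constant distortion in proportional dimension is available with $n^\delta$ random bits [7, 11], or deterministically if $\ell_2$ is replaced by $\ell_s$ with $s<2$ [12]. Expanders give explicit one-sided recovery at linear sparsity [4].

The proportional-dimensional subspaces in these works are defined by sparse equations, so their orthogonal complements contain very sparse vectors. For an explicit splitting, we know of no published bound below the order $n^{1/4}$ given by a Hadamard matrix $U$.

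We derive Theorem 1 from a stronger form of (2), in which any one of several prescribed groups of rows of $U$ suffices.

**Theorem 2.** *Fix $r\ge2$. Given disjoint sets $I_1,\dots,I_r\subset\{1,\dots,n\}$, each of size at least $\eta n>0$, there is an explicit rational orthogonal matrix $U\in\mathbb R^{n\times n}$ such that*

$$\|x\|_2\le \frac{(\eta^{-1}\log n)^{C}}{\sqrt n}\,\big(\|x\|_1+\|(Ux)_{I_a}\|_1\big) \tag{3}$$

*for all $x\in\mathbb R^n$ and $1\le a\le r$. The constant $C$ depends only on $r$.*

In particular, the span of any set of rows of $U$ that omits a whole group has distortion at most $(\eta^{-1}\log n)^C$. The construction uses three known objects.

**Lemma 1.**

*(a) (Extractors [9].) Fix $\alpha>0$. For integers $u\ge k\ge1$ and $1\le w\le(1-\alpha)k$, there is a polynomial-time map $\mathrm{Ext}:\mathbb F_2^u\times\{1,\dots,D_0\}\to\mathbb F_2^w$, where $D_0\le(2u)^{O(1)}$ is a power of two, with the following property. For every $Y\subset\mathbb F_2^w$, fewer than $2^k$ points $t$ satisfy*

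$$\Pr_s[\mathrm{Ext}(t,s)\in Y]>\mathrm{density}(Y)+1/10.$$

*(b) (Small bias [2].) There is a polynomial-time map from $2\lceil\log(m/\epsilon)\rceil$ uniform bits to $\{\pm1\}^m$ whose output is $\epsilon$-biased. That is, every nonempty product of distinct entries has mean at most $\epsilon$ in absolute value.*

*(c) (Paley matrices.) If $m-1$ is a prime congruent to $3$ modulo $4$, the normalized Paley matrix $F_m$ is orthogonal with entries $\pm m^{-1/2}$. For $z$ with at most $m^{1/4}$ nonzeros,*

$$\|F_mz\|_4=O(m^{-1/4})\|z\|_2. \tag{4}$$

To see (4), expand the fourth power. The entrywise product of four columns sums to $1/m$ if the columns coincide in pairs. It sums to $O(m^{-3/2})$ if they are distinct, by Weil's bound for the quadratic character, and to zero otherwise. Thus $\|F_mz\|_4^4\le3\|z\|_2^4/m+O(m^{-3/2})\|z\|_1^4$. An admissible order $m$ exists in $[X/2,X]$ for every large $X$.

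## 3 The Construction

The matrix $U$ will be a Cayley transform of a small multiple of

$$K=\sum_{j=1}^L R^{-j}(T_j-T_j^T), \tag{5}$$

where $R$ is a constant and $L=O(\log\log n)$. The map $T_j$ detects vectors in the $j$-th range of sparsity and produces a well-spread output from them. Local checks on $\log\log n$ scales come from [6], and the combination of extractors with local uncertainty principles comes from [10]. Our use of fourth moments follows [17, 1].

The difficulty is that the transposed terms in (5) might cancel the output of $T_j$. Lemma 7 will control those from much smaller scales. The others will be controlled by the weights $R^{-j}$ together with Lemma 6. The bound in Lemma 6 does not depend on $n$, which allows $R$ to be constant and $R^L$ to be polylogarithmic.

### 3.1 Scales and buckets

From now on, implied constants depend only on $r$. We may take $\eta=\min_a|I_a|/n$. Three large integer constants $R\le C_1\le C_2$ will be chosen in that order. Put

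$$\ell=\lceil\eta^{-1}\log n\rceil,\qquad \rho=\ell^{-C_1}.$$

The letter $P$ denotes a bound of the form $\ell^{O(C_1)}$, which may change from line to line. Its exponent never involves $C_2$.

If $n<\ell^{C_2+2}$, then $U=I$ satisfies (3). We therefore assume $n\ge \ell^{C_2+2}$. Since $n\le2^\ell$, this also gives $\ell\ge C_2$.

Choose $\nu=2^N$ with $n/(2\ell)<\nu\le n/\ell$. Starting from $N$, repeat $d\mapsto\lceil d/1.01\rceil$ as long as the result is at least $C_2\log\ell$. List the values as $d_1<\dots<d_L=N$, and set

$$\Delta_j=2^{d_j},\qquad t_j=\lfloor\nu\Delta_j^{-0.98}\rfloor,\qquad t_{L+1}=0.$$

Then $L\le N$, $L=O(\log N)=O(\log\ell)$, and

$$d_{j+1}/1.01\le d_j\le0.995\,d_{j+1},\qquad \ell^{C_2}\le\Delta_1\le\ell^{2C_2}.$$

Taking $C_2$ large makes each fixed positive power of $\Delta_1$ used below exceed $P$. Fix an absolute constant $g$ such that

$$10d_{j'}\le0.005\,d_j\quad\text{whenever } j'<j-g. \tag{6}$$

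We work with $J=\lceil n/\nu\rceil\le2\ell$ *layers* of coordinates, each a copy of $\mathbb F_2^N$. Label $rL$ of the layers by pairs $(j,a)$, and let $W_a$ be the union of the layers $(j,a)$ over $j$. Since $|W_a|=L\nu\le\eta n$, we can identify $\{1,\dots,n\}$ with a subset of the $J\nu$ coordinates so that $W_a\subset I_a$ for every $a$.

Let $H_j\subset\mathbb F_2^N$ consist of the vectors supported on the first $d_j$ bits. The *buckets* at scale $j$ are the $\nu/\Delta_j$ elements of $\mathbb F_2^{N-d_j}$. In Sections 3 and 4, the letter $b$ denotes a bucket.

**Lemma 2.** *There are a power of two $D=\ell^{O(1)}$ and explicit maps $\pi_{j,s}:\mathbb F_2^N\to\mathbb F_2^{N-d_j}$, $1\le s\le D$, applied identically in every layer, with the following properties.*

*(a) If a set $Z$ of buckets at scale $j$ has density at most $1/100$, then all but at most $t_{j+1}$ of the $J\nu$ coordinates $i$ satisfy $\pi_{j,s}(i)\notin Z$ for at least half of the $s$.*

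*(b) If $j'<j-g$, then for each $s$ there is an explicit partition of $\mathbb F_2^N$ into cells whose images under $\pi_{j',s}$ are disjoint. Each cell is a union of at most $\Delta_j^{0.005}$ cosets of $H_j$.*

*Proof.* At scale $L$ there is one bucket, and (a) is trivial. Otherwise write $d=d_j$, $\Delta=\Delta_j$ and $u=\min(10d,N)$. Apply Lemma 1(a) with $k=\lceil u-0.995d\rceil$, $w=u-d$ and $\alpha=1/2000$. Its exceptional sets have density at most $\kappa=2\Delta^{-0.995}$. If $u=N$, use the maps $\mathrm{Ext}(\cdot,s)$.

If $u<N$, we use a composition in the style of [16]. Write points as $(e,t)\in\mathbb F_2^{N-u}\times\mathbb F_2^u$. Lemma 1(b) gives a map $\Gamma:\mathbb F_2^{9d}\to\mathbb F_2^{N-u}$ whose output is $\Delta^{-1}$-biased. For a pair of seeds $(s,s')$, use

$$(e,t)\longmapsto\big(e',\mathrm{Ext}(t,s')\big),\qquad e'=e+\Gamma(\mathrm{Ext}(t,s)). \tag{7}$$

Let $Y$ be the set of $e'$ over which the fiber of $Z$ has density above $1/10$. Then $Y$ has density at most $1/10$. By Parseval's identity and Chebyshev's inequality, $\Pr_y[e+\Gamma(y)\in Y]\le1/5$ outside a set of $e$ of density $100\Delta^{-2}$. For each remaining $e$, we have $\Pr_s[e'\in Y]\le3/10$ outside a set of $t$ of density $\kappa$.

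Call $(e',t)$ bad if $e'\notin Y$ and $\Pr_{s'}[(e',\mathrm{Ext}(t,s'))\in Z]>1/5$. Bad pairs have density at most $\kappa$. For each $s$, the map $(e,t)\mapsto(e',t)$ is a bijection, so the points that reach a bad pair for some $s$ have density at most $D_0\kappa$. Every point outside the three exceptional sets lands in $Z$ with probability at most $3/10+1/5=1/2$.

In both cases, the number of exceptional coordinates is at most

$$J\nu\big(100\Delta^{-2}+(1+D_0)\kappa\big)\le\nu\Delta_j^{-0.99}\le\nu\Delta_{j+1}^{-0.98}.$$

This proves (a). Repeating seeds makes $D$ the same at all scales.

For (b), a single cell works when $j=L$. If $j<L$, then (6) gives $d_j\le N-10d_{j'}$. The map (7) at scale $j'$ therefore commutes with translations by $H_j$, which act only on $e$. Take as cells the preimages of the $H_j$-orbits of buckets. Each fiber of (7) has at most $2^{10d_{j'}}\le\Delta_j^{0.005}$ points, so each cell consists of at most that many cosets. □

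### 3.2 Signs that preserve fourth moments

**Lemma 3.** *Let $\rho\Delta_1/2\le m\le n$. Let $Q$ have $m'\le m^{1.1}$ columns, with $\|Q\|\le1$. Let $Y$ have $m'$ rows, at most $n^2$ columns, and entries of absolute value at most $m^{-1/2}$. There is a polynomial-time test which an $n^{-700}$-biased $\sigma\in\{\pm1\}^{m'}$ passes with probability at least $1-n^{-10}$, and which guarantees*

$$\|Q\,\mathrm{diag}(\sigma)Yz\|_4^4\le3\|Yz\|_4^4+m^{-5/4}\|z\|_1^4\quad\text{for all }z. \tag{8}$$

*Proof.* Put $f_y(\sigma)=\|Q\,\mathrm{diag}(\sigma)y\|_4^4$, and let $\mathbb E$ refer to independent uniform signs. The test checks that

$$|f_y(\sigma)-\mathbb Ef_y|\le m^{-5/4} \tag{9}$$

for every signed sum $y$ of four columns of $Y$, with repetitions allowed.

Suppose $\sigma$ passes. By polarization, the symmetric four-linear form of the quartic $y\mapsto f_y(\sigma)-\mathbb Ef_y$ is at most $m^{-5/4}$ in absolute value on any four columns. Hence $f_{Yz}(\sigma)\le\mathbb Ef_{Yz}+m^{-5/4}\|z\|_1^4$. The rows and columns of $Q$ have norm at most one, so for every $y$,

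$$\mathbb Ef_y\le3\sum_i\Big(\sum_\omega Q_{i\omega}^2y_\omega^2\Big)^2\le3\|y\|_4^4.$$

This gives (8).

Now fix a tested $y$, so that $\|y\|_\infty\le4m^{-1/2}$, and write $v=Q\,\mathrm{diag}(\sigma)y$. Since $f_y$ is convex in $\sigma$, the Efron–Stein inequality gives

$$\mathrm{Var}f_y\le2\,\mathbb E\|\nabla f_y\|_2^2\le32\|y\|_\infty^2\sum_i\mathbb Ev_i^6\le480\|y\|_\infty^8m'=O(m^{-2.9}).$$

Let $k$ be the least even integer with $m^k\ge n^{200}$. Then $m^k\le n^{202}$ and $k=O(\log n)$. By hypercontractivity [15, Theorem 9.21], a polynomial of degree four in uniform signs has $L_k$-norm at most $(k-1)^2$ times its $L_2$-norm. Thus $\mathbb E(f_y-\mathbb Ef_y)^k\le m^{-1.35k}$.

The absolute values of the multilinear coefficients of $f_y-\mathbb Ef_y$ sum to at most $m'\|y\|_2^4\le m^2$. Passing to biased signs therefore changes the $k$-th moment by at most $n^{-700}m^{2k}$. By Markov's inequality, (9) fails with probability at most

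$$m^{-0.1k}+n^{-700}m^{3.25k}\le2n^{-20}.$$

There are at most $16n^8$ tested vectors, and a union bound finishes the proof. □

The sample space in Lemma 1(b) has polynomial size. Exhaustive search therefore finds signs that pass any $n^3$ such tests simultaneously.

### 3.3 The checks

Fix $j$ and write $\Delta=\Delta_j$. Choose a Paley order $m\in[\rho\Delta/2,\rho\Delta]$. Put $\mu_0=\lceil1000D\Delta/m\rceil$ and $\mu=J\mu_0\le P$.

**Lemma 4.** *There are explicit sign vectors $\xi_1,\dots,\xi_\mu$ such that*

$$\Phi=[\,\mathrm{diag}(\xi_1)F_m\ \cdots\ \mathrm{diag}(\xi_\mu)F_m\,]$$

*satisfies, for all $z$ with at most $m^{1/8}$ nonzeros,*

$$\|\Phi z\|_4+\|\Phi^T\Phi z-z\|_4\le Pm^{-1/4}\|z\|_2,\qquad\|\Phi z\|_2^2\le2\|z\|_2^2. \tag{10}$$

*Proof.* Take all the $\xi_c$ together from one $n^{-700}$-biased space. For $c\ne c'$, the entrywise product $\xi_c\xi_{c'}$ is also $n^{-700}$-biased. Choose a sample for which all these products pass Lemma 3 with $(Q,Y)=(F_m^T,F_m)$.

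The diagonal blocks of $\Phi^T\Phi$ are identities. Its other blocks are $F_m^T\mathrm{diag}(\xi_c\xi_{c'})F_m$. The first bound now follows from (4), (8) and the triangle inequality. For the second, Hölder's inequality gives

$$|\langle z,\Phi^T\Phi z-z\rangle|\le Pm^{1/32-1/4}\|z\|_2^2\le\|z\|_2^2.\qquad\square$$

An *incidence* of a bucket $b$ is a pair $(i,s)$ with $\pi_{j,s}(i)=b$. On average, a bucket has $D\Delta$ incidences per layer. Discard the buckets that have more than $1000D\Delta$ per layer. These have density at most $1/1000$.

In each remaining bucket, label the incidences by distinct columns of $\Phi$, using a separate group of $\mu_0$ blocks for each layer. Given signs $\epsilon_{is}$ and a vector $x$, let $X_b$ have entry $D^{-1/2}\epsilon_{is}x_i$ at the label of $(i,s)$, and zeros elsewhere. Define the *check map* $G_j$ by

$$(G_jx)_b=\Phi X_b,$$

with value zero on discarded buckets. Let $G_j^l$ be its restriction to layer $l$.

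**Lemma 5.** *The signs $\epsilon_{is}$ can be chosen explicitly so that $\|G_j^l\|^2=O(1/\rho)$ for every layer $l$. Every column of $G_j$ has squared norm at most $2$.*

*Proof.* The column bound follows from (10), since $D\le m^{1/8}$. For the norm bound we use pessimistic estimators, as in [20].

For each $i$ in the layer, let $(\epsilon_{is})_s$ be a uniformly random row of the $D\times D$ Walsh matrix. Let $M_i$ be half the outer product of the $i$-th column of $G_j$ with itself. Then $0\preceq M_i\preceq I$ and $\sum_i\mathbb EM_i\preceq(\mu_0/2D)I$.

For a fixed symmetric $H$, Lieb's theorem gives $\mathbb E\,\mathrm{tr}\,e^{H+M_i}\le\mathrm{tr}\,e^{H+\ln\mathbb Ee^{M_i}}$ [19, Corollary 3.3]. Also $\ln\mathbb Ee^{M_i}\preceq2\mathbb EM_i$. Hence at step $k$, one of the $D$ choices does not increase

$$\mathrm{tr}\exp\Big(\sum_{i\le k}M_i+2\sum_{i>k}\mathbb EM_i\Big).$$

Allowing a factor $1+1/\nu$ per step for numerical error, we obtain $\|\sum_iM_i\|\le\mu_0/D+\ln\nu+1=O(1/\rho)$. □

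### 3.4 Writing the checks into the coordinates

Index the cosets of $H_j$ by the buckets at scale $j$. Choose a Paley order $\hat m\in[\Delta/2,\Delta]$. In each coset, place the rows of $F_{\hat m}$ on a set of $\hat m$ coordinates. This gives an orthonormal *pool* of vectors in $\mathbb R^\nu$.

We will select $m$ pool vectors in most cosets. A bucket is *live* if it was not discarded and its coset receives $m$ vectors. Let $E_j$ send the $m$ coordinate vectors of each live bucket to the selected vectors, and let it vanish on the other buckets.

**Lemma 6.** *The selection can be made explicitly so that the buckets that are not live have density at most $2/1000$, and*

$$\|G_{j'}^{(j,a)}E_j\|=O(2^{|j'-j|})\quad\text{for all }j'\text{ and }a. \tag{11}$$

*The implied constant is independent of $R$, $C_1$ and $C_2$.*

*Proof.* We use the barrier method of [3]; see [21] for its use in column selection. Stack the matrices $2^{-|j'-j|}G_{j'}^{(j,a)}$, over all $j'$ and $a$, into a matrix $V$ with $\nu$ columns. For a pool vector $\psi$, put $v=V\psi$, and let $S=\sum vv^T$ over the pool. By Lemma 5,

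$$\|S\|=O(1/\rho),\qquad\mathrm{tr}\,S=O(\nu).$$

We may assume $S\ne0$.

Select vectors one at a time from cosets that have fewer than $m$. Stop when those cosets have density below $1/1000$. Before each step, at least $\nu_0=\nu/4000$ vectors are available, since $\hat m-m\ge\Delta/4$.

Let $X$ be the sum of $vv^T$ over the selected vectors. We maintain a number $\lambda$ with

$$X\prec\lambda I,\qquad\mathrm{tr}\,S(\lambda I-X)^{-1}\le\nu_0/4. \tag{12}$$

Initially $\lambda=4\,\mathrm{tr}\,S/\nu_0$. At each step we increase $\lambda$ by $\delta=4\|S\|/\nu_0$.

Write $M=((\lambda+\delta)I-X)^{-1}$. The increase of $\lambda$ lowers the trace in (12) by at least $\gamma=\delta\,\mathrm{tr}(SM^2)$. Summing over the whole pool gives

$$\sum_v\Big(v^TMv+\frac{v^TMSMv}{\gamma}\Big)\le\frac{\nu_0}4+\frac{\|S\|}{\delta}=\frac{\nu_0}2.$$

Some available vector therefore has summand at most $1/2$, and any summand below $1$ suffices. By the Sherman–Morrison formula, adding such a vector keeps $X\prec(\lambda+\delta)I$ and raises the trace by

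$$\frac{v^TMSMv}{1-v^TMv}\le\gamma.$$

Thus (12) is preserved. There are at most $\rho\nu$ steps, so $\lambda$ remains $O(1)$. Hence $\|VE_j\|^2=O(1)$, which gives (11). □

For a sign vector $\sigma_j$, define $T_jx$ to be

$$E_j\,\mathrm{diag}(\sigma_j)\,G_jx$$

in each of the layers $(j,1),\dots,(j,r)$, and zero elsewhere. Keeping only the incidences with seed $s$ gives a map $T_{j,s}$. We have $T_j=\sum_sT_{j,s}$ and $\|T_{j,s}\|\le\sqrt{r\mu}$. In particular, $\|T_j\|\le P$.

Call a family $(z_b)$, indexed by the live buckets at scale $j$, *admissible* if every $z_b\in\mathbb R^{\mu m}$ has at most $\Delta^{0.03}$ nonzeros and satisfies $\|z_b\|_2^2\le1000\Delta/\nu$. Then (10) applies to each $z_b$, and

$$\frac1m\sum_b\|z_b\|_2^4\le\frac P\nu. \tag{13}$$

The associated *test vector* in layer $(j,a)$ is $u=E_j\,\mathrm{diag}(\sigma_j)(\Phi z_b)_b$, extended by zero to the other layers.

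**Lemma 7.** *The signs $\sigma_1,\dots,\sigma_L$ can be chosen explicitly so that every test vector $u$ at scale $j$ satisfies*

$$\|u\|_4\le P\nu^{-1/4},\qquad\|T_{j'}u\|_4\le P\nu^{-1/4}\quad(j'<j-g).$$

*Proof.* Choose the signs in increasing order of $j$. Fix $a$, $s$, $j'<j-g$, and a cell from Lemma 2(b). Let $\mathcal C$ be the set of live buckets at scale $j$ whose cosets lie in this cell.

Apply Lemma 3 to the part of $\sigma_j$ indexed by $\mathcal C$. For $Q$, take the restriction of $T_{j',s}E_j/\sqrt{r\mu'}$ to these buckets. Here $E_j$ is placed in layer $(j,a)$, and $\mu'$ is the value of $\mu$ at scale $j'$. For $Y$, take the block-diagonal matrix with $|\mathcal C|$ copies of $\Phi$. The size conditions hold because $|\mathcal C|\le\Delta^{0.005}$.

For an admissible family,

$$\Big(\sum_{b\in\mathcal C}\|z_b\|_1\Big)^4\le|\mathcal C|^3\Delta^{0.06}\sum_{b\in\mathcal C}\|z_b\|_2^4\le m^{1/4}\sum_{b\in\mathcal C}\|z_b\|_2^4.$$

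By (8) and (10), this cell contributes at most $(P/m)\sum_{b\in\mathcal C}\|z_b\|_2^4$ to $\|T_{j',s}u\|_4^4$. Different cells feed different buckets at scale $j'$, so their outputs have disjoint supports. Summing over cells and using (13) gives $\|T_{j',s}u\|_4^4\le P/\nu$. The triangle inequality over $s$ proves the second bound.

The first bound follows in the same way from one test per live bucket, with $Q$ the corresponding block of $E_j$ and $Y=\Phi$. There are fewer than $n^3$ tests at each scale, so they can all be passed together. □

This completes the definition of the skew-symmetric matrix $K$ in (5). It satisfies $\|K\|\le P$.

## 4 Proofs of the Theorems

**Lemma 8.** *For suitable $R$, $C_1$ and $C_2$, every unit vector $x\in\mathbb R^{J\nu}$ and every $a$ satisfy*

$$\theta:=\nu^{-1/4}\big(\|x\|_{4/3}+\|(Kx)_{W_a}\|_{4/3}\big)\ge\ell^{-O(C_2)}.$$

*Proof.* Order the coordinates by decreasing $|x_i|$, and call the first $t_j$ of them the *$j$-head*. Let $\tau_j$ be the $\ell_2$-norm of $x$ outside the $j$-head. Thus $\tau_1\le\dots\le\tau_{L+1}=1$.

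*Choice of a scale.* Choose $j\in\{0,\dots,L\}$ maximizing $(4/R)^j\tau_{j+1}$, where $R\ge8$. Then

$$\tau_{j+1}\ge R^{-L},\qquad\tau_{j'}\le(R/4)^{j'-1-j}\tau_{j+1}\quad(1\le j'\le L+1). \tag{14}$$

If $j=0$, the lemma follows from

$$R^{-L}\le\tau_1\le t_1^{-1/4}\|x\|_{4/3}\le\Delta_1^{1/4}\theta.$$

So assume $j\ge1$.

*The test vector.* For a live bucket $b$ at scale $j$, let $z_b$ be the part of $X_b$ coming from the $j$-head. Replace $z_b$ by zero if it violates either condition of admissibility.

The head has $Dt_j$ incidences, so the sparsity condition fails on a set of buckets of density at most $D\Delta_j^{-0.01}\le1/1000$. Since $\sum_b\|X_b\|_2^2\le1$, the norm condition also fails on density at most $1/1000$. Together with the buckets that are not live, these form a set $Z$ of density below $1/100$.

Put $\zeta^2=\sum_b\|z_b\|_2^2$. By Lemma 2(a), all but $t_{j+1}$ coordinates of the head contribute at least $x_i^2/2$ to this sum. Hence $\zeta^2\ge\frac12(\tau_{j+1}^2-\tau_j^2)$, and (14) gives

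$$\zeta\ge\tau_{j+1}/2\ge R^{-L}/2. \tag{15}$$

Let $u$ be the test vector of $(z_b)$ in layer $(j,a)$. The outputs of the other maps $T_{j'}$ vanish on this layer, so

$$\langle u,Kx\rangle=R^{-j}\langle u,T_jx\rangle-\sum_{j'}R^{-j'}\langle u,T_{j'}^Tx\rangle. \tag{16}$$

By Lemma 7 and Hölder's inequality, the left side is at most $P\theta$ in absolute value. So is each term $\langle u,T_{j'}^Tx\rangle=\langle T_{j'}u,x\rangle$ with $j'<j-g$.

*The main term.* Since $E_j$ is an isometry on the live buckets,

$$\langle u,T_jx\rangle=\zeta^2+\sum_b\langle\Phi^T\Phi z_b-z_b,X_b\rangle\ge\zeta^2-P\theta. \tag{17}$$

Here we used (10), (13), Hölder's inequality, and $\|(X_b)_b\|_{4/3}\le D^{1/4}\|x\|_{4/3}$.

*The remaining transposed terms.* Let $j'\ge j-g$. By (10) and (11), $\|G_{j'}u\|_2=O(2^{|j'-j|}\zeta)$. Writing $y^{(j',a')}$ for the restriction of a vector $y$ to layer $(j',a')$, we get

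$$|\langle u,T_{j'}^Ty\rangle|\le O(2^{|j'-j|}\zeta)\sum_{a'=1}^r\|E_{j'}^Ty^{(j',a')}\|_2. \tag{18}$$

Call a bucket at scale $j'$ *crowded* if its cosets in the layers $(j',a')$ together contain more than $\Delta_{j'}^{0.03}$ coordinates of the $j'$-head. Split $x$ into three parts.

1. The part outside the $j'$-head has norm $\tau_{j'}$. By (18), it contributes $O(2^{|j'-j|}\zeta\tau_{j'})$.

2. Let $y$ be the part of the head outside the crowded cosets. In each coset, $E_{j'}^T$ keeps at most $m$ coordinates of the image under $F_{\hat m}$, where $m/\hat m\le2\rho$. Hölder's inequality and (4) give $\|E_{j'}^Ty^{(j',a')}\|_2=O(\rho^{1/4})$. This part contributes $O(2^{|j'-j|}\zeta\rho^{1/4})$.

3. Let $y$ be the part of the head in the crowded cosets. There are at most $t_{j'}\Delta_{j'}^{-0.03}$ crowded buckets, and a live bucket has at most $1000JD\Delta_{j'}$ incidences. Thus $T_{j'}^Ty$ has at most $P\nu\Delta_{j'}^{-0.01}$ nonzeros, and its $\ell_2$-norm is at most $P$. Since $\|u\|_4\le P\nu^{-1/4}$, this part contributes at most $P\Delta_1^{-1/400}$.

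*Choice of the constants.* Multiply (16) by $R^j\le P$ and insert these estimates. We obtain

$$\zeta^2\le O(\zeta)\sum_{j'\ge j-g}R^{j-j'}2^{|j'-j|}\big(\tau_{j'}+\rho^{1/4}\big)+P\theta+P\Delta_1^{-1/400}.$$

By (14) and (15),

$$\sum_{j'\ge j-g}R^{j-j'}2^{|j'-j|}\tau_{j'}\le\frac{8\zeta}R\sum_{j'\ge j-g}4^{j-j'}2^{|j'-j|}=O(8^g\zeta/R).$$

Consequently

$$\zeta^2\le O(8^g/R)\,\zeta^2+O\big((2R)^g\rho^{1/4}\big)\,\zeta+P\Delta_1^{-1/400}+P\theta.$$

Choose $R$ so that the first term on the right is at most $\zeta^2/4$. Recall that $\zeta\ge R^{-L}/2$ and $L=O(\log\ell)$. We can therefore choose $C_1$ so that the second term is at most $\zeta^2/4$, and then $C_2$ so that the third is at most $\zeta^2/4$. It follows that $P\theta\ge\zeta^2/4\ge R^{-2L}/16$. □

*Proof of Theorem 2.* Apply $\|v\|_{4/3}^2\le\|v\|_1\|v\|_2$ to $v=(x,(Kx)_{W_a})$. Lemma 8 and $\|K\|\le P$ give an integer $C_3$, depending only on $r$, such that $\|K\|\le\ell^{C_3}$ and

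$$\|x\|_1+\|(Kx)_{W_a}\|_1\ge\ell^{-C_3}\sqrt n\,\|x\|_2. \tag{19}$$

Restrict $K$ to the principal submatrix on $\{1,\dots,n\}$, which contains every $W_a$. Round it to a rational skew-symmetric matrix, with error at most $\ell^{-C_3}/2$ in norm. Both bounds survive after increasing $C_3$ by one.

Put $\lambda=\ell^{-3C_3}/2$ and

$$U=(I+\lambda K)(I-\lambda K)^{-1}=I+2\lambda K+2\lambda^2K^2(I-\lambda K)^{-1}.$$

Since $K$ is skew-symmetric, $U$ is orthogonal and $\|(I-\lambda K)^{-1}\|\le1$. Hence

$$\|(Kx)_{W_a}\|_1\le\frac{\|(Ux)_{I_a}\|_1+\|x\|_1}{2\lambda}+\lambda\|K\|^2\sqrt n\,\|x\|_2.$$

The last term is at most half the right side of (19). This proves (3).

The construction makes polynomially many choices, each from a polynomial-size list. The tests in Lemma 3 reduce to rational comparisons. The choices in Lemmas 5 and 6 leave room for numerical error and need only polynomially many bits. Thus $U$ is explicit. □

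*Proof of Theorem 1.* Apply Theorem 2 with $r=2$, $I_1=\{1,\dots,p\}$ and $I_2=\{p+1,\dots,n\}$. Let $A$ and $B$ consist of the corresponding rows of $U$. If $v\in\mathrm{range}(A^T)$, then $(Uv)_{I_2}=0$, and (3) gives (1). The argument for $\mathrm{range}(B^T)$ is the same.

For a nonzero $v$ in either subspace and $|S|\le k<n/(4\beta^2)$,

$$\|v_S\|_1\le\sqrt k\,\|v\|_2<\tfrac12\|v\|_1.$$

Both subspaces are therefore strictly $k$-balanced. By [22, Theorem 2], strict $k$-balancedness of $\mathrm{range}(A^T)$ is equivalent to unique recovery by $(O1)$ and $(U1)$ for all $h$ with at most $k$ nonzeros.

For $p=q\ge2$, apply Theorem 2 instead in dimension $p$, with two nearly equal sets. The subspaces given by $[U\ I]$ and $[I\ \ {-U^T}]$ are $\{(x,Ux)\}$ and $\{(x,-Ux)\}$. Inequality (3) gives (1) on both, after enlarging $C$. For $p=q=1$, take $U=1$. □

## 5 Consequences in Different Spaces

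Zhang [22, Theorem 2] shows that strict $k$-balancedness of $\mathrm{range}(A^T)$ is equivalent to each of two other conditions. One is that $\mathrm{range}(B^T)$ is *strictly $k$-thick*: it meets the relative interior of every $(n-k)$-face of the cube. The other is that the convex hull $P_c(B)$ of the columns of $B$ and their negatives is centrally $k$-neighborly with $2n$ vertices. For the matrices of Theorem 1, all these conditions hold in both directions.

Table 1: Properties of the explicit splitting for $1\le k<n/(4\beta^2)$

| Space | Property |
|---|---|
| $\mathrm{range}(A^T)\subset\mathbb R^n$ | strictly $k$-balanced and strictly $k$-thick |
| $\mathrm{range}(B^T)\subset\mathbb R^n$ | strictly $k$-balanced and strictly $k$-thick |
| $\mathbb R^p$ | $P_c(A)$ is centrally $k$-neighborly |
| $\mathbb R^q$ | $P_c(B)$ is centrally $k$-neighborly |

The Euclidean estimate also gives stability, by the argument of [14], and bounded representations, by duality.

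**Corollary 1.** *(a) Let $M$ be either matrix in Theorem 1, and let $h\in\mathbb R^n$ be arbitrary. If $y$ minimizes $\|y\|_1$ subject to $My=Mh$, then for every $S$ with $|S|\le n/(16\beta^2)$,*

$$\|y-h\|_2\le4\beta n^{-1/2}\|h_{S^c}\|_1.$$

*(b) For $U$ as in Theorem 2 and each $a$, every $f\in\mathbb R^n$ can be written as $f=y+U^Tz$, with $z$ supported on $I_a$ and*

$$\max(\|y\|_\infty,\|z\|_\infty)\le(\eta^{-1}\log n)^Cn^{-1/2}\|f\|_2.$$

*Proof.* (a) The vector $v=y-h$ satisfies (1), so $\|v_S\|_1\le\|v\|_1/4$. Optimality of $y$ gives $\|v_{S^c}\|_1\le\|v_S\|_1+2\|h_{S^c}\|_1$. Hence $\|v\|_1\le4\|h_{S^c}\|_1$, and (1) gives the claim.

(b) By (3), the functional $(x,(Ux)_{I_a})\mapsto\langle f,x\rangle$ has at most the stated norm on a subspace of $\ell_1$. Extend it by the Hahn–Banach theorem. □

## 6 Concluding Remarks

Up to a power of $\log n$, Kashin's orthogonal splitting can be found without randomness. Sparse checks remain the basic ingredient, but writing their outputs back into the coordinates keeps sparse vectors out of both subspaces.

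Two gaps remain. The weights in (5) cost a constant factor on each of about $\log\log n$ scales, so this construction does not give constant distortion. Its dependence on $n/\min(p,q)$ is also a large power, whereas random subspaces lose essentially a square root [5]. We have not optimized the exponents or the running time, and the algorithm is not intended for practical dimensions.
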